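# The Exact Worst-Case Size of the Log-Concave Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-concave maximum likelihood estimator learns a density whose logarithm is piecewise affine. If the data may be reweighted, every regular subdivision occurs as its set of pieces. For ordinary unweighted samples, Robeva, Sturmfels and Uhler asked how many points in $\mathbb R^d$ are needed to produce at least $c$ pieces. We determine this number exactly for every $c$ and $d$. For $d\ge2$ and $n\ge d+3$, the largest number of pieces produced by $n$ points is one less than the number of facets of the $(d+1)$-dimensional cyclic polytope with $n$ vertices. This is $\Theta(n^{\lceil d/2\rceil})$ for fixed $d$, and it is exponential in $d$ already for $n=2d+2$. We also show that infinitely many combinatorial types of planar triangulations never occur with all data points as vertices.

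## 1 Introduction

Consider a learner that receives $n$ points in $\mathbb R^d$ and returns the log-concave density of largest likelihood. The logarithm of its output is a concave piecewise affine function on the convex hull of the data [3]. The learner has no tuning parameter, so the data alone determine the number of pieces. How large can this number be?

A small example shows why this is more than a question about polytopes. Take the points $-1,0,1$ on the line. A concave function can have a peak at $0$, so geometry allows two pieces. The learner, however, obeys a balance condition: if the probability of each piece is shared among its endpoints by linear interpolation, every data point must receive exactly $1/n$. A symmetric peak gives the middle point more than $1/2$. The peak is therefore rejected, and the estimate is uniform.

If the points carry adjustable weights, the balance condition is no obstacle, because the weights can be defined to satisfy it. Robeva, Sturmfels and Uhler [12] showed that every regular subdivision arises for some weights. They also showed that unweighted data behave differently: $d+2$ points always give one piece, while $d+3$ points can give more when $d\ge 2$. They asked for upper and lower bounds on

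$$N(c,d):=\text{the least number of unweighted points in }\mathbb R^d\text{ whose estimate has at least }c\text{ pieces}.$$

This paper computes $N(c,d)$. Put

$$U(n,d):=\binom{n-1-\lfloor d/2\rfloor}{\lceil d/2\rceil}+\binom{n-1-\lceil d/2\rceil}{\lfloor d/2\rfloor}-1. \tag{1}$$

For instance, $U(n,2)=2n-5$ and $U(n,3)=n(n-3)/2-1$. Table 1 lists the results.

| | always one piece | largest number of pieces otherwise | $N(c,d)$ for $c\ge2$ |
|---|---|---|---|
| $d=1$ | $n\le4$ | $n-2$ | $\max\{5,\ c+2\}$ |
| $d\ge2$ | $n\le d+2$ (from [12]) | $U(n,d)$ | $\min\{n\ge d+3: U(n,d)\ge c\}$ |

*Table 1: The worst-case size of the estimate on $n$ unweighted points. Trivially $N(1,d)=d+1$.*

Thus, for $d\ge2$ and $n\ge d+3$, unweighted data can produce as many pieces as geometry allows. To our knowledge, no superlinear lower bound on the number of pieces was known for unweighted data. In Section 4 we show that the balance condition does restrict which combinatorial types occur.

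## 2 The Weighted Theory and its Limitations

A *sample* is a set of distinct points $x_1,\dots,x_n$ that affinely span $\mathbb R^d$. Let $P$ be its convex hull and $\hat f$ its log-concave maximum likelihood estimate. We work with $\varphi=\log(n\hat f)$, which we also call the *estimate*. It maximizes

$$\Lambda(\psi)=\sum_{i=1}^n\psi(x_i)-\int e^{\psi}$$

over upper semicontinuous concave functions $\psi:\mathbb R^d\to[-\infty,\infty)$.

Cule, Samworth and Stewart [3] proved that the maximizer exists, is unique, and is a *tent function*. This means that it equals $-\infty$ outside $P$, and that its graph over $P$ is the upper hull of the lifted points $(x_i,y_i)$, where $y_i=\varphi(x_i)$. Its *pieces* are the maximal full-dimensional regions on which it is affine.

Let $T$ be a family of $(d+1)$-subsets of $\{1,\dots,n\}$ that uses every index. Points $x_i$ with heights $y_i$ *realize* $T$ if the members of $T$ are exactly the sets of lifted points lying on the upper facets of their convex hull. In that case $T$ triangulates $P$. The tent function is $\varphi=\sum_i y_iH_i$, where the *hat function* $H_i$ is affine on each simplex, equals $1$ at $x_i$, and vanishes at the other points. The *mass* of $x_i$ is $w_i=\int_PH_ie^\varphi$.

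Let $b=(b_0,\dots,b_d)$ be uniform on the standard simplex. For $y\in\mathbb R^{d+1}$, put $J_j(y)=\mathbb E[b_je^{b\cdot y}]$. Indexing the coordinates by the vertices of each simplex gives

$$w_i=\sum_{\sigma\in T:\ i\in\sigma}\operatorname{vol}(\operatorname{conv}x_\sigma)\,J_i(y_\sigma). \tag{2}$$

For fixed $T$, the right side is continuous in all positions and heights. We use (2) to define masses also for configurations that do not realize $T$.

The next lemma is the standard optimality condition [5, 12].

**Lemma 1.** *The tent function $\varphi$ of a realization of $T$ is the estimate of its sample if and only if $w_i=1$ for all $i$.*

*Proof.* The function $\varphi$ bends strictly across every interior $(d-1)$-face. Hence $\varphi+sH_i$ is concave for small $|s|$. The derivative of $\Lambda$ in this direction is $1-w_i$, which proves necessity.

Conversely, let $\psi$ be concave and finite at the data. Then $\psi\ge\sum_i\psi(x_i)H_i$ on $P$. If all masses are $1$, it follows that

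$$\sum_i\psi(x_i)\le\int_P\psi e^\varphi,\qquad\text{with equality for }\psi=\varphi. \tag{3}$$

Any tent function satisfying (3) is optimal, since

$$\Lambda(\psi)\le\int_P(\psi e^\varphi-e^\psi)\le\int_P(\varphi e^\varphi-e^\varphi)=\Lambda(\varphi).\qquad\blacksquare$$

The same proof shows that every realization is optimal for the data weighted by $w_1,\dots,w_n$. One can imitate weights by repeating points, but this gives no control on the sample size. For unweighted data we must solve the $n$ transcendental equations $w_i=1$ without leaving the set of realizations of $T$. Two facts about $J$ will help.

**Lemma 2.** *(a) $J_i(y)-J_j(y)$ has the same sign as $y_i-y_j$.*

*(b) If $y_i$ is a largest height and $y_j=y_i-\kappa$ with $\kappa>0$, then $J_j(y)/J_i(y)\le(d+1)/\kappa$.*

*Proof.* (a) Let $b'$ be $b$ with $b_i$ and $b_j$ exchanged. Then

$$2(J_i-J_j)=\mathbb E\big[(b_i-b_j)(e^{b\cdot y}-e^{b'\cdot y})\big],\qquad b\cdot y-b'\cdot y=(b_i-b_j)(y_i-y_j).$$

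(b) Give $b$ the density proportional to $e^{b\cdot y}$. By (a), the mean of $b_i$ is at least $1/(d+1)$. Given all coordinates other than $b_i$ and $b_j$, the variable $b_j$ is exponential with rate $\kappa$, conditioned on an interval starting at $0$. So its mean is at most $1/\kappa$. ∎

## 3 Main Results

We first bound the number of pieces from above, which bounds $N(c,d)$ from below. We then construct samples that match these bounds, for $d\ge2$ in Section 3.2 and for $d=1$ in Section 3.3.

### 3.1 Lower Bounds on $N(c,d)$

The first bound ignores the likelihood. The Upper Bound Theorem [11] says that a $(d+1)$-polytope with at most $n$ vertices has at most as many facets as the cyclic $(d+1)$-polytope with $n$ vertices. That number is $U(n,d)+1$ [14].

**Theorem 1.** *The estimate of $n\ge d+2$ points has at most $U(n,d)$ pieces.*

*Proof.* If the estimate is not affine on $P$, the lifted points span a $(d+1)$-polytope. The pieces correspond to its upper facets, and it has at least one lower facet. ∎

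The second bound is due to [12]. We include a short proof.

**Theorem 2.** *The estimate of at most $d+2$ points has one piece.*

*Proof.* The case $n=d+1$ is immediate. Suppose $n=d+2$ and the estimate is not affine. The lifted points then form a $(d+1)$-simplex and realize a triangulation.

Let $\sum_ia_i(1,x_i)=0$ be the affine dependence of the sample. Scale it so that $\sum_ia_iy_i<0$ and $\sum_{a_i>0}a_i=1$. The facet omitting $x_i$ is an upper facet exactly when $a_i>0$, and its projected volume is then proportional to $a_i$.

By the Hermite–Genocchi formula, $J_j(y_\sigma)$ is $d!$ times the divided difference $\exp[y_\sigma,y_j]$. Put $E=\exp[y_1,\dots,y_n]$ and $E_j=\exp[y_1,\dots,y_n,y_j]$, both positive. If $\sigma$ omits $i\ne j$, the recursion for divided differences gives $\exp[y_\sigma,y_j]=E+(y_j-y_i)E_j$. Hence, up to a common positive factor,

$$w_j=(1-\max\{a_j,0\})E+(y_j-\bar y)E_j,\qquad \bar y:=\sum_{a_i>0}a_iy_i .$$

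Some $j$ with $a_j>0$ has $y_j\le\bar y$, and there the right side is less than $E$. Since $\sum_i a_iy_i<0$, some $j$ with $a_j<0$ has $y_j>\bar y$, and there it exceeds $E$. This contradicts Lemma 1. ∎

The third bound is special to the line. Number the pieces from left to right, starting at $0$. Let $L_i$ and $R_i$ be the masses that piece $i$ gives to its left and right endpoints by linear interpolation, and put $D_i=L_i-R_i$.

**Theorem 3.** *For $d=1$ and $n\ge3$, the estimate has at most $n-2$ pieces. For $n=4$ it has one piece.*

*Proof.* Let $x_1<\dots<x_n$. With $n-1$ pieces, Lemma 1 gives $L_0=1>R_0$. By Lemma 2(a) the first slope is negative. Symmetrically the last slope is positive, which contradicts concavity.

Now suppose $n=4$ and there are two pieces. After a reflection, the breakpoint is $x_2$. Write $x_3=(1-t)x_2+tx_4$ with $0<t<1$. Varying the heights at $x_1,x_2,x_4$ gives

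$$L_0=1,\qquad R_0+L_1=2-t,\qquad R_1=1+t.$$

Let $H$ be the hat function at $x_3$ supported on $[x_2,x_4]$. Since $\varphi+sH$ is concave for small $s>0$, optimality gives $\int He^\varphi\ge1$. Therefore $L_1>(1-t)\int He^\varphi\ge1-t$, and so $D_0=1-R_0>0$.

Thus the first slope is negative, and the second is steeper. The two pieces have total masses $2-D_0$ and $2+D_0$. The second has more mass and lower density, so it is longer, and $\varphi$ drops more across it.

The ratio $D_i/(L_i+R_i)$ is the mean of $1-2u$ under the density proportional to $e^{-\Delta u}$ on $[0,1]$, where $\Delta$ is the drop. It is positive and increasing in $\Delta>0$. Hence $D_1>D_0$. But the displayed equations give $D_1=D_0-2t$, a contradiction. ∎

### 3.2 The Value of $N(c,d)$ in Dimension at Least Two

We realize a cyclic polytope with all facets but one on top. We start from a degenerate configuration in which only $O(nd)$ simplices have positive volume, so that the masses can be controlled by hand. The remaining simplices appear after a small perturbation.

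Let $d\ge2$ and $k=n-d-1\ge2$. Name the points, in this order,

$$q_1,\dots,q_{d-1},\ p_0,\dots,p_k,\ q_d. \tag{4}$$

Call a $(d+1)$-subset $\sigma$ a *Gale set* if the number of elements of $\sigma$ preceding $j$ has the same parity for all $j\notin\sigma$. By Gale's evenness condition [14], these are the facets of the cyclic polytope, so there are $U(n,d)+1$ of them. One is $\sigma_0=\{p_0,q_1,\dots,q_d\}$. Let $T$ consist of all the others.

A *skeleton* is specified by positive numbers $V_0,\dots,V_d$ with sum $V$, by numbers $0=t_0<\dots<t_k$, and by $h,\kappa_1,\dots,\kappa_d\ge0$, subject to

$$ht_kV<\sum_{l=1}^dV_l\kappa_l. \tag{5}$$

Its points $p_0,q_1,\dots,q_d$ are the vertices of a fixed simplex, dilated to have volume $V$. The other points are

$$p_k=\frac1V\Big(V_0p_0+\sum_{l=1}^dV_lq_l\Big),\qquad p_i=p_0+\frac{t_i}{t_k}(p_k-p_0).$$

The height of $p_i$ is $-ht_i$ and the height of $q_l$ is $-\kappa_l$. The lifted points $p_i$ are therefore collinear. Condition (5) says that the lifted $p_k$ lies strictly above the hyperplane through the lifted $\sigma_0$.

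Write $q_{-l}$ for all the points $q_j$ with $j\ne l$, and define $\kappa_{-l}$ likewise. The point $p_k$ divides the outer simplex into

$$C_0=\operatorname{conv}(p_k,q_1,\dots,q_d),\qquad C_l=\operatorname{conv}(p_0,p_k,q_{-l})\quad(1\le l\le d),$$

and $C_l$ has volume $V_l$. Finally, put

$$S=\{d\}\cup\{1\le l<d:\ d-l\text{ odd}\},\qquad S'=\{1,\dots,d\}\setminus S.$$

Then $|S|\ge2$, and $S'$ is empty only for $d=2$.

**Lemma 3.** *(a) In a skeleton, the members of $T$ with positive volume are $C_0$, the simplices $C_l$ with $l\in S'$, and the simplices $\operatorname{conv}(p_i,p_{i+1},q_{-l})$ with $l\in S$ and $0\le i<k$.*

*(b) Every continuous family of skeletons over a compact parameter set is a uniform limit of continuous families of realizations of $T$.*

*Proof.* (a) A simplex of positive volume contains at most two of the collinear points $p_i$. If it contains exactly one, it contains every $q_j$. The parity condition then holds only for $p_0$ and $p_k$, which give $\sigma_0$ and $C_0$.

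Otherwise $\sigma=\{p_i,p_j,q_{-l}\}$ with $i<j$. For $p_m\notin\sigma$, let $c_m\in\{0,1,2\}$ count the points among $p_i,p_j$ that precede $p_m$.

- If $l=d$, then $d+1$ elements of $\sigma$ precede $q_d$, and $d-1+c_m$ precede $p_m$.
- If $l<d$, then $l-1$ elements precede $q_l$, and $d-2+c_m$ precede $p_m$.

For $l\in S$ the condition is that every $c_m$ is even, that is, $j=i+1$. For $l\in S'$ it is that every $c_m$ equals $1$, that is, $(i,j)=(0,k)$.

(b) Let $Z$ be the $n\times(d+2)$ matrix with rows $(1,x_i,y_i)$ in the order (4). A maximal minor that uses three of the points $p_i$ vanishes. Every other maximal minor uses all of $q_1,\dots,q_d$ and a pair $p_i,p_j$ with $i<j$. It equals $(t_j-t_i)/t_k$ times the minor for the pair $p_0,p_k$, which is nonzero by (5). So $Z$ has nonzero maximal minors, and they all have the same sign.

We apply Whitney's smoothing [13]. For $0<\eta<1$, let $G_\eta$ be the $n\times n$ matrix $(\eta^{(i-j)^2})$ with its rows scaled to sum to $1$. Up to positive row and column factors, this is the generalized Vandermonde matrix $(\eta^{-2ij})$, so all its minors are positive. By the Cauchy–Binet formula, all maximal minors of $G_\eta Z$ are nonzero and have the same sign.

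The first column of $G_\eta Z$ consists of ones, so its rows describe a new lifted configuration. In this configuration, the side of the hyperplane through $\sigma$ on which a point $j$ lies is determined by the parity of the number of elements of $\sigma$ preceding $j$. Hence the facets are exactly the Gale sets.

As $\eta\to0$, we have $G_\eta Z\to Z$ uniformly over the family. For small $\eta$ and all parameters, the points $p_1,\dots,p_k$ thus remain in the interior of the simplex $\sigma_0$, and the lifted $p_k$ remains above it. So $\sigma_0$ is a lower facet that projects onto all of $P$, and there is no other lower facet. Every other facet contains one of the interior points $p_1,\dots,p_k$, so it is not vertical. The upper facets are therefore exactly the members of $T$. ∎

We will use the Poincaré–Miranda theorem [9]: if $g$ is a continuous map from an $n$-dimensional box to $\mathbb R^n$, and each $g_i$ is positive on one of the two faces normal to the $i$th axis and negative on the other, then $g$ has a zero.

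**Proposition 1.** *Let $d\ge2$, $n\ge d+3$ and $(d,n)\ne(2,6)$. Then $T$ has a realization in which every mass equals $1$.*

*Proof.* Put $\beta=1/3$ if $d\ge3$ and $\beta=0$ if $d=2$. Let $K=2(d+1)(k+1)$. The $n$ parameters are $\kappa\in[0,K]^d$ and a vector $\omega=(\omega_0,\dots,\omega_k)$ near $\mathbf 1$. The slope $h$ will be small. Constants in $O(\cdot)$ depend only on $n$ and $d$.

*Step 1: giving $p_i$ the mass $\omega_i$.* For $l\in S$, put $v_l=1/\big(|S|\,J_0(0,0,-\kappa_{-l})\big)$. Define

$$L(t,\ell)=\ell\sum_{l\in S}v_l\,J_0\big(-ht,\,-h(t+\ell),\,-\kappa_{-l}\big),$$

and define $R(t,\ell)$ by the same formula with $J_1$ in place of $J_0$.

At $h=0$ we have $L=R=\ell$. For $t\in[0,3k]$ and $\ell\in[0,3]$, we have $L(t,0)=0$ and $\partial L/\partial\ell=1+O(h)$. So for small $h$ and $\lambda\in[0,2]$, the equation $L(t,\ell)=\lambda$ has a unique solution $\ell\in[0,3]$, which is continuous in all variables.

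Starting from $t_0=0$ and $L_0=\omega_0-\beta$, define recursively

$$L(t_i,\ell_i)=L_i,\qquad R_i=R(t_i,\ell_i),\qquad t_{i+1}=t_i+\ell_i\qquad(0\le i<k),$$

where $L_i=\omega_i-R_{i-1}$ for $i\ge1$. Set

$$V_l=v_lt_k\quad(l\in S),\qquad V_l=\frac{\beta}{|S'|\,J_0(0,-ht_k,-\kappa_{-l})}\quad(l\in S').$$

The simplices $C_l$ with $l\in S'$ together give mass $\beta$ to $p_0$. Let $\beta'$ be the mass they give to $p_k$. Then $\beta'=\beta+O(h)$, and $\beta'\le\beta$ by Lemma 2(a). Finally set

$$\mu=\omega_k-R_{k-1}-\beta',\qquad V_0=\frac{\mu}{J_0(-ht_k,-\kappa)}.$$

These numbers define a skeleton whenever all $L_i$ lie in $(0,2]$, $\mu>0$, and (5) holds. For $l\in S$, the simplex $\operatorname{conv}(p_i,p_{i+1},q_{-l})$ then has volume $v_l\ell_i$. By (2) and Lemma 3(a),

$$w(p_0)=L_0+\beta,\qquad w(p_i)=R_{i-1}+L_i\ \ (0<i<k),\qquad w(p_k)=R_{k-1}+\beta'+\mu.$$

Hence

$$w(p_i)=\omega_i\qquad(0\le i\le k). \tag{6}$$

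*Step 2: the mass of $q_j$ at $h=0$ and $\omega=\mathbf 1$.* Some volumes may vanish here, but the formulas for volumes and masses remain defined. We have $\ell_i=1-\beta$ for even $i$ and $\ell_i=\beta$ for odd $i$. Therefore

$$(t_k,\mu)=\begin{cases}\big(\tfrac k2,\ 1-2\beta\big),&k\text{ even},\\[2pt] \big(\tfrac{k+1}2-\beta,\ 0\big),&k\text{ odd}.\end{cases}$$

All the points $p_i$ have height $0$, so subdividing $C_l$ does not change the mass it gives to $q_j$. Let $m_l$ be the mass that the undivided $C_l$ would give to $p_k$. Then $m_0=\mu$, while $m_l=t_k/|S|$ for $l\in S$ and $m_l=\beta/|S'|$ for $l\in S'$. We obtain

$$w(q_j)=\sum_{0\le l\le d,\ l\ne j}m_l\,r_{lj},$$

where $r_{lj}$ is the ratio of the masses of $q_j$ and $p_k$ in $C_l$.

If $\kappa_j=K$, Lemma 2(b) gives $r_{lj}\le(d+1)/K$. Since $\sum_lm_l\le k+1$, we get $w(q_j)\le1/2$.

If $\kappa_j=0$, Lemma 2(a) gives $r_{lj}=1$. For $j\in S'$ we get $w(q_j)\ge t_k+\mu\ge4/3$. For $j\in S$ we use $|S|\ge2$ to get

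$$w(q_j)\ge\frac{t_k}2+\beta+\mu=\begin{cases}\frac k4+1-\beta,&k\text{ even},\\[2pt] \frac{k+1}4+\frac\beta2,&k\text{ odd}.\end{cases}$$

This is at least $7/6$ unless $\beta=0$ and $k=3$, which is the excluded case.

By uniform continuity, we may fix $\kappa_*\in(0,K)$ such that, throughout $[\kappa_*,K]^d$,

$$w(q_j)>1\ \text{ if }\kappa_j=\kappa_*,\qquad w(q_j)<1\ \text{ if }\kappa_j=K. \tag{7}$$

*Step 3: choosing $h$.* Keep $\omega=\mathbf 1$ and $\kappa\in[\kappa_*,K]^d$. As $h\to0$, all volumes and masses converge uniformly to those of Step 2. At $h=0$ the left side of (5) vanishes and the right side is bounded away from zero. So (5) and (7) hold for all small $h>0$.

It remains to check positivity. If $h>0$ and $0<L_i\le1$, Lemma 2(a) gives $0<R_i<L_i$, and so $0<1-R_i<1$. By induction every $L_i$ lies in $(0,1]$.

For even $k$ we have $\mu=1-2\beta+O(h)>0$. For odd $k$, the recursion gives

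$$\mu=\beta-\beta'+\sum_{i=0}^{k-1}(-1)^i(L_i-R_i).$$

Expanding in $h$ and using the symmetry between $b_0$ and $b_1$, we find

$$L_i-R_i=\gamma h\ell_i^2+O(h^2),\qquad \gamma=\frac12\sum_{l\in S}v_l\,\mathbb E\Big[(b_0-b_1)^2e^{b\cdot(0,0,-\kappa_{-l})}\Big].$$

The number $\gamma$ does not depend on $i$ and is bounded away from zero. The lengths $\ell_i$ alternate between $1-\beta+O(h)$ and $\beta+O(h)$, beginning and ending with the former. Since $\beta<1-\beta$, it follows that

$$\mu\ge\gamma h(1-\beta)^2-O(h^2)>0.$$

Fix $h>0$ small enough for all these conclusions. By compactness there is $\delta>0$ such that the construction gives a continuous family of skeletons satisfying (6) and (7) on the whole box

$$\Omega=[1-\delta,1+\delta]^{k+1}\times[\kappa_*,K]^d.$$

*Step 4: solving the equations.* By (6) and (7), each of the $n$ functions $w-1$ has strictly opposite signs on the corresponding pair of faces of $\Omega$. Use Lemma 3(b) to replace the skeletons by a nearby continuous family of realizations of $T$. Since (2) is continuous, the strict signs persist. The Poincaré–Miranda theorem gives a member of this family in which all masses equal $1$. ∎

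The remaining case is covered by the octahedron, which also appears as an example in [12].

**Proposition 2.** *Some sample of six points in the plane has an estimate with $U(6,2)=7$ pieces.*

*Proof.* Let $u_1,u_2,u_3$ be the vertices of an equilateral triangle centered at $0$, and let $r=1/10$. Give the points $u_i$ height $-\kappa$ and the points $-ru_i$ height $0$. For $\kappa>0$ the lifted hull is a triangular antiprism with seven upper facets.

The triangles with three, two and one inner vertices occupy fractions $r^2$, $2r-r^2$ and $1-2r$ of the area. As $\kappa\to0$, the share of the total mass held by the inner points therefore tends to $(1+r)^2/3<1/2$. As $\kappa\to\infty$, it tends to $1$. For some $\kappa>0$ it equals $1/2$, and then all six masses are equal by symmetry. Add a constant to the heights to make them equal to $1$, and apply Lemma 1. ∎

**Corollary 1.** *Let $d\ge2$ and $n\ge d+3$. The largest number of pieces of the estimate of $n$ points is exactly $U(n,d)$. Consequently, for $c\ge2$,*

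$$N(c,d)=\min\{n\ge d+3:\ U(n,d)\ge c\}.$$

*Proof.* Propositions 1 and 2, with Lemma 1, match Theorem 1. Theorem 2 excludes smaller samples. ∎

In particular, $N(c,d)=\Theta(c^{1/\lceil d/2\rceil})$ for fixed $d$. Applying $\binom ab\ge(a/b)^b$ to the first term of (1) shows that $2d+2$ points can produce at least $3^{d/2}$ pieces. So no algorithm that lists the pieces of the exact estimate can run in a number of steps polynomial in $n$ and $d$, even on unweighted data.

The extremal samples do not form a null set.

**Corollary 2.** *Let $d\ge2$ and $n\ge d+3$. For $n$ independent draws from any density on $\mathbb R^d$, the estimate has $U(n,d)$ pieces with positive probability.*

*Proof.* The lifted polytopes constructed above are simplicial, have all $n$ points as vertices, and have no vertical facet. Nearby configurations therefore realize the same triangulation. The Jacobian of the masses with respect to the heights is the positive definite matrix $(\int H_iH_je^\varphi)_{ij}$. By the implicit function theorem and Lemma 1, all samples in some product of open balls $B_1\times\dots\times B_n$ have $U(n,d)$ pieces.

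The number of pieces is invariant under translation and dilation. If $x$ is a Lebesgue point at which the density is positive, each ball $x+\epsilon B_i$ has positive probability for small $\epsilon$. ∎

### 3.3 The Value of $N(c,d)$ in Dimension One

By Theorem 3, at least one interior data point is not a breakpoint. We show that one such point is enough.

**Proposition 3.** *For $d=1$ and $n\ge5$, some sample has an estimate with $n-2$ pieces.*

*Proof.* Put $m=n-3\ge2$, and fix $1=s_0<\dots<s_m\le5/4$. We build $\varphi$ from left to right, starting from $\varphi(u_0)=0$. Piece $i$ is $[u_i,u_{i+1}]$, with length $\ell_i$ and slope $-hs_i$, where $h>0$ is small.

Set $\lambda_0=1$. For $i<m$, choose $\ell_i$ so that $L_i=\lambda_i$, and put $\lambda_{i+1}=1-R_i$. Since $0<R_i<L_i$, every $\lambda_i$ lies in $(0,1]$. Choose the last length so that $L_m+R_m=2+\lambda_m$.

Because $e^\varphi=1+O(h)$ on bounded intervals, these lengths exist and satisfy

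$$\ell_i=2\lambda_i+O(h)\ \ (i<m),\qquad \ell_m=2+\lambda_m+O(h),\qquad D_i=\frac{hs_i\ell_i^2}6+O(h^2).$$

From $\lambda_{i+1}=1-\lambda_i+D_i$ we get $\lambda_i=1+O(h)$ for even $i$ and $\lambda_i=O(h)$ for odd $i$.

Put $t=(\lambda_m-D_m)/2$. If $m$ is even, then $t=1/2+O(h)$. If $m$ is odd, then $m\ge3$ and

$$\lambda_m=D_0-D_1+\dots+D_{m-1}\ge\tfrac43h-O(h^2),\qquad D_m\le\tfrac56h+O(h^2).$$

In both cases $0<t\le\lambda_m/2$ for small $h$. The sample consists of $u_0,\dots,u_{m+1}$ and $z=u_m+t\ell_m$.

We have $L_m=\lambda_m+1-t$ and $R_m=1+t$. Thus (3) holds with equality for every continuous function that is affine on each piece.

Let $H$ be the hat function at $z$ supported on the last piece. Then

$$L_m=(1-t)\int He^\varphi+\int_{u_m}^z\frac{z-x}{z-u_m}\,e^{\varphi(x)}\,dx.$$

The last integral is at most $t\ell_m/2\le\lambda_m(3+O(h))/4<\lambda_m$. Hence $\int He^\varphi>1$.

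Now let $\psi$ be concave and finite at the data. Let $\bar\psi$ interpolate it linearly at $u_0,\dots,u_{m+1}$, and put $s=\psi(z)-\bar\psi(z)\ge0$. Then $\psi\ge\bar\psi+sH$, so

$$\int_P\psi e^\varphi\ge\sum_i\bar\psi(x_i)+s=\sum_i\psi(x_i).$$

This is (3). So $\varphi$ is the estimate, and it has $m+1=n-2$ pieces. ∎

**Corollary 3.** *For $c\ge2$, we have $N(c,1)=\max\{5,c+2\}$.*

*Proof.* Combine Theorem 3 and Proposition 3. ∎

## 4 Prescribing a Combinatorial Type Instead of a Number of Pieces

Call a simplicial $(d+1)$-polytope with $n$ vertices *attainable* if, after one facet is deleted, the remaining facets are combinatorially the pieces of the estimate of some $n$ points in $\mathbb R^d$. With weights, every simplicial polytope is attainable. The authors of [12] also ask which ones are attainable without weights.

Theorem 2 excludes simplices. Proposition 1 shows that every other cyclic polytope of dimension at least four is attainable, which might suggest that only a few small polytopes fail. This is false already for $d=2$.

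We use a theorem of Grünbaum and Motzkin [8]: there are simple $3$-polytopes with $F\to\infty$ vertices whose graphs have longest simple paths of only $p=o(F)$ vertices.

**Theorem 4.** *Infinitely many simplicial $3$-polytopes are not attainable.*

*Proof.* Take such a simple polytope, with cubic graph $G$. Its dual has $F$ triangular facets and $F/2+2$ vertices. Erect a low pyramid on each facet. The resulting simplicial polytope has $n=3F/2+2$ vertices, of which $F$ are apexes, and each of its facets contains exactly one apex.

Suppose it is attainable, with estimate $\varphi$. All probabilities below refer to the density $e^\varphi/n$. By Lemma 1, every triangle has probability at most $3/n$, and the apexes hold a share $F/n\to2/3$ of the total mass. We show that their share is in fact below $1/2$.

*A level set meets few triangles.* Let $s$ differ from all the heights. The set $\{\varphi=s\}$ either misses a triangle or meets it in a segment joining two sides. It lies on the boundary of the convex set $\{\varphi\ge s\}$. It has at most two endpoints, because $\varphi$ is affine on each of the three sides of $P$. If nonempty, it is therefore a single arc or a single closed curve, and the triangles it meets lie along a simple path in the dual graph.

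The dual graph of the polytope is $G$ with each vertex replaced by a $3$-cycle. Contracting these cycles turns the path into a walk in $G$ with no repeated edge. Since $G$ is cubic, the interior vertices of this walk are distinct. So the level set meets at most $3(p+2)$ triangles, and their total probability is at most $9(p+2)/n=o(1)$.

*Most of the probability lies on nearly flat triangles.* Translate so that $\varphi$ attains its maximum $M$ at $0$. For $0<a<1$, concavity gives

$$\int e^\varphi=a^2\int e^{\varphi(ax)}dx\ge a^2\int_Pe^{\varphi+(1-a)(M-\varphi)}.$$

Differentiating at $a=1$ gives the standard bound $\mathbb E[M-\varphi]\le2$. Hence $\{\varphi<M-40\}$ has probability at most $1/20$.

Choose at most $1000$ levels, all different from the heights, so that every subinterval of $[M-41,M]$ of length $0.1$ contains one. The triangles that meet these levels have total probability $o(1)$. Every other triangle either lies in $\{\varphi<M-40\}$ or has $\varphi$ varying by at most $0.1$ on it. In the second case its apex receives at most a fraction $e^{0.1}/3<0.37$ of its mass.

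The share of the apexes is thus at most $0.37+0.05+o(1)$, a contradiction for large $F$. ∎

## 5 Related Work

The closest work is that of Robeva, Sturmfels and Uhler [12]. They proved the weighted universality theorem, Theorem 2, and the value $N(2,d)=d+3$ for $d\ge2$. They also posed the two questions studied here. Grosdos et al. [7] continued this line with a study of exact solutions of the optimality equations.

The structure of the estimator was established by Dümbgen and Rufibach [4] on the line and by Cule, Samworth and Stewart [3] in general dimension. Inequalities such as (3) are part of the theory of log-concave projections [5]. Its statistical accuracy is studied in [2, 6], among others. The adaptation bounds of [6] depend on a polyhedral subdivision associated with the true density, whereas we count the pieces of the estimate.

The algorithm of [3] works with an explicit triangulation of the data. Axelrod et al. [1] approximately maximize the likelihood in time polynomial in $n$ and $d$ by representing the tent function implicitly. Corollary 1 shows that an explicit list of the pieces of the exact optimum can be as long as the Upper Bound Theorem permits.

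Certifying a designed training set through the learner's optimality conditions is a technique used by Liu and Zhu [10] for regularized linear learners, and by [12] to design weights. The smoothing in Lemma 3 comes from Whitney's proof that totally positive matrices are dense among totally nonnegative ones [13].

## 6 Conclusion

We have determined the largest number of pieces of the log-concave maximum likelihood estimator for every sample size and dimension, and with it the function $N(c,d)$.

Two questions remain open. Section 4 gives infinite families of attainable and unattainable polytopes, but not a classification. Also, our extremal samples contain many very thin pieces, and Corollary 2 gives no quantitative bound on their probability. Our results therefore do not determine the typical number of pieces for a random sample.
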